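# Mode-Balanced Matricization: Memory–Pass–Sample Bounds for Weak Rank-One Gradient Signals of Any Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

The SMMF optimizer reshapes a momentum tensor with $N$ entries into a nearly square matrix and keeps two vectors of length about $\sqrt N$, together with $N$ sign bits. We study how small any such state can be. In our model, each of $T$ gradients is the same rank-one tensor of norm $\lambda$, with fixed order and arbitrary shape, plus standard Gaussian noise. The task is to find a direction aligned with this signal.

Let $a\le b$ be the sides of the most balanced matricization that cuts no mode, and let $n_{\max}$ be the longest mode. For $PS\le b$, every algorithm with $S$ bits of state and $P$ passes needs
$$\lambda^2T\gtrsim n_{\max}+\frac{N}{\sqrt{\min(PS,a)\,PS}},$$
up to powers of $\log(N/\lambda)$. We prove this for $\lambda\le1/N$, and for $\lambda\le1/\mathrm{polylog}\,N$ when $P=1$. A factorized method attains the bound if the state holds $n_{\max}$ numbers and either $P=1$ or the state holds $a$ numbers. For order three, the last condition is automatic.

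## 1 Introduction

Momentum exposes a weak signal by averaging noisy gradients, at the price of a buffer as large as the weights. SMMF (Park and Lee 2024) shrinks this buffer by choosing the reshaping $N=\hat n\hat m$ that minimizes $\hat n+\hat m$, regardless of the boundaries between modes. It stores two vectors and a sign matrix, whose further compression is left open.

Minimizing $\hat n+\hat m$ counts what is stored, but not what is lost. It leaves open 1) whether about $\sqrt N$ numbers can serve every shape, 2) whether another encoding can beat all reshapings, and 3) whether rereading the data can compensate for a small state.

In this paper, we address these questions in a model favorable to factorization: a fixed rank-one signal in Gaussian noise. We give MBMF (Mode-Balanced Momentum Factorization), which balances whole modes, and a lower bound against all algorithms.

The two bounds agree up to logarithmic factors under the conditions in the abstract: weak signals, $PS\le b$, room for $n_{\max}$ numbers, and either one pass or room for $a$ numbers. Within this range, the cost depends on the shape only through $a$, $b$ and $n_{\max}$, and on the resources only through $PS$. For example, on an $n\times n\times n$ tensor, one pass with about $\sqrt N$ numbers needs about $n^{1/4}$ times more gradients than one pass with $N^{2/3}$ numbers.

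## 2 Related Work

**Matricization.** Our model is asymmetric tensor PCA (Montanari and Richard 2014). Balanced unfoldings were studied there, by Mu et al. (2014), and by Zheng and Tomioka (2015). For equal mode lengths, $\lambda^2T\approx\sqrt N$ is the conjectured threshold for polynomial time. MBMF combines unfolding with sketching and the noisy power method (Hardt and Price 2014). Ding, Lin and Fang (2026) give a streaming method for equal mode lengths $n$ and even order $d\ge4$, using matrix parameters and about $n^{d-2}$ samples.

**Memory lower bounds.** The closest result is due to Dudeja and Hsu (2024). For equal mode lengths and $\lambda\asymp1$, they show that $\lambda^2T\cdot PS\ge N^{1-o(1)}$ is necessary, which is tight at the threshold for even order. For odd order $d$, it asks for $PS\gtrsim n^{d/2}$ at the threshold. For weaker signals, we raise this to the optimal $n^{(d+1)/2}$, and we treat every shape.

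**Proof techniques.** Truncation of likelihoods goes back to Raz (2017) and Garg, Raz and Tal (2018), and Pensia et al. (2026) adapt it to continuous testing problems. Our matrices indexed by subsets resemble the Kikuchi matrices of Wein, El Alaoui and Moore (2019). Controlling a posterior through a matrix martingale follows the spirit of stochastic localization (Eldan 2013). Repeated passes are handled by the classical Rademacher–Menshov dyadic decomposition.

## 3 MBMF (Mode-Balanced Momentum Factorization)

Fix an order $d\ge2$ and a shape $n_1\times\dots\times n_d$ with $n_r\ge2$ and $N=\prod_r n_r$. The gradients are
$$G_t=\lambda\theta+Z_t,\qquad \theta=u_1\otimes\dots\otimes u_d,\qquad t=1,\dots,T.$$
Here $0<\lambda\le1$, the $u_r$ are unknown unit vectors, and all noise entries are independent standard Gaussians.

An algorithm reads the sequence $P$ times. After each gradient it updates its state by an arbitrary rule, which may be randomized and depend on time. As in SMMF, temporary memory within an update is free. From its final state it outputs a unit tensor $U$, and it *succeeds* if $\langle U,\theta\rangle\ge1/2$.

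We write $L=\log(N/\lambda)$. Limits are as $N\to\infty$, uniformly in all parameters except $d$.

### 3.1 Mode-Balanced Matricization

A set $E$ of modes has volume $N_E=\prod_{r\in E}n_r$. Choose $A$ with the largest volume $a\le\sqrt N$. Let $B$ be its complement, with volume $b=N/a$. Define
$$\tau(R)=n_{\max}+\frac{N}{\sqrt{\min(R,a)\min(R,b)}}.$$

**Lemma 3.1.** *No set of modes has volume strictly between $a$ and $b$. If $b>n_{\max}$, then $|B|\ge2$ and $b/a\le n_r\le a$ for all $r\in B$. In that case $b\le a^2$.*

*Proof.* A set of intermediate volume, or its complement, would contradict the choice of $A$. Apply this to $A\cup\{r\}$ and to $\{r\}$. ∎

### 3.2 Compression and Recovery

**Algorithm 1 (MBMF).** All batches are disjoint and appear in the stream in their order of use.

1. If $d=1$, return a normalized batch sum.
2. Set $h=\lceil\log_2N\rceil$ and $P'=\lceil P/h\rceil$. Choose integers $1\le n_r'\le n_r$ whose products $a_0,b_0$ over $A,B$ are within a factor two below $\min(S,a)$ and $\min(P'S,b)$.
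3. Split mode $r$ into $n_r'$ nearly equal blocks. Let $\Phi_r$ have one row per block, an independent uniform unit vector supported there. Applying these maps turns each gradient into an $a_0\times b_0$ matrix.
4. Start from a uniform unit vector $x\in\mathbb R^{a_0}$. Repeat $h$ times: set $x\leftarrow Y'Y^\top x$ and normalize, where $Y,Y'$ are new batch sums of these matrices. Compute and consume $Y^\top x$ in $P'$ blocks, one per sweep.
5. Contract new gradients along $A$ with $(\otimes_{r\in A}\Phi_r)^\top x$. Recurse with one pass to obtain $\hat u_r$ for $r\in B$.
6. Contract new gradients along $B$ with $\otimes_{r\in B}\hat u_r$. Recurse with one pass on $A$.
7. Return $U=\pm\otimes_r\hat u_r$, with the sign chosen by a final batch.

**Theorem 3.2.** *There is $C=C(d)$ with the following property. Let $S\ge n_{\max}$, and suppose that $P=1$ or $S\ge a$. If $N$ is large and $\lambda^2T\ge L^C\tau(PS)$, then MBMF succeeds with probability at least $0.9$ for every $\theta$. It uses $O(SL)$ bits and at most $P$ passes.* (Proof in Appendix A.)

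### 3.3 Time Complexity

Every column of $\Phi_r$ has one nonzero entry, and the sums $Y,Y'$ are never stored. Each reading of a gradient therefore costs $O(N)$ arithmetic operations.

## 4 Lower Bound Analysis

Let $u_r=\sigma_r/\sqrt{n_r}$, where the $\sigma_r$ are independent uniform sign vectors. Let $n_{\min}$ be the shortest mode length.

**Theorem 4.1.** *There is $C=C(d)$ with the following property. Suppose that*
$$1\le PS\le\max\{b,\sqrt{Nn_{\min}}\},\qquad \lambda^2T\le L^{-C}\tau(PS),$$
*and that one of the following holds:*

*(a) $\lambda\le1/N$;*

*(b) $P=1$ and $\lambda\le(\log N)^{-C}$.*

*Then every algorithm with $S$ bits and $P$ passes succeeds with probability $o(1)$. This remains true if each update, and the output, may read all earlier states.* (Proof in Appendix B.)

Showing that the states carry almost no information only reaches $\lambda^2T\approx N/(PS)$. For $a<PS\le b$, they can carry about $\sqrt{PS/a}$ nats at our threshold. We must show that this information cannot be used to learn faster.

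To do so, we regard the likelihood as a multiplication operator and keep it below a fixed diagonal operator. Such an inequality survives truncation of the likelihood, whereas bounds on its Fourier coefficients need not. Truncation controls the high degrees, a matrix martingale controls the low degrees, and the operator inequality shows that little mass is truncated.

## 5 Consequences for Tensor Shapes

If $b>n_{\max}$, Lemma 3.1 gives $b\le N^{2/3}$ and
$$\tau(\sqrt N)\asymp\sqrt N\,(b/a)^{1/4},\qquad \tau(b)\asymp\sqrt N .$$
For weak signals and one pass, a square budget thus costs a factor $(b/a)^{1/4}\le N^{1/12}$, up to logarithms. The table evaluates these formulas.

| Shape | $a$ | $b$ | $\tau(\sqrt N)$ | $\tau(b)$ |
|---|---|---|---|---|
| $n\times n\times k\times k$ | $nk$ | $nk$ | $nk$ | $nk$ |
| $n\times n\times n$ | $n$ | $n^2$ | $n^{7/4}$ | $n^{3/2}$ |
| $n\times n\times n\times k$, $k\le n$ | $nk$ | $n^2$ | $n^{7/4}k^{1/4}$ | $n^{3/2}k^{1/2}$ |
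| $d$ modes of length $n$, $d\ge3$ odd | $n^{(d-1)/2}$ | $n^{(d+1)/2}$ | $n^{d/2+1/4}$ | $n^{d/2}$ |

With its $N$ sign bits, SMMF itself lies outside the lower bound. The theorem limits their compression. In the weak-signal model with $b>n_{\max}$, success at $\lambda^2T\approx\sqrt N$ requires $PS\gtrsim b$, up to logarithms, however the state is encoded.

## 6 Limitations and Discussions

**Signal strength.** Theorem 4.1 does not cover constant $\lambda$. With several passes it needs $\lambda\le1/N$.

**Remaining budgets.** For $P>1$ and $S<a$, we do not prove a matching upper bound. We also leave open the budgets above those of Theorem 4.1.

**Scope.** The results concern extracting a fixed direction. Any weights used to accumulate evidence count as state. We make no claim about second moments, regret or trained networks.

## 7 Conclusion

For weak rank-one signals in Gaussian noise, balancing whole modes is optimal up to logarithms wherever Theorems 3.2 and 4.1 both apply. For $S\ge n_{\max}$ and $PS\le b$, this includes every fixed-order shape with one pass, and every order-three shape with any number of passes.

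## Appendix A: Proof of Theorem 3.2

We prove the following by induction on the order. For each fixed $\delta>0$, with probability at least $1-\delta$, all factors satisfy $\langle\hat u_r,u_r\rangle^2\ge1-\delta$. The true amplitude may have any absolute value in $[\lambda,1]$.

Below, $c>0$ denotes constants depending on $d$ and $\delta$, and $L$ keeps its top-level value. For order one, set $\tau=n_1$; the claim follows by averaging.

**Sketching.** For a uniform unit vector $\phi\in\mathbb R^k$ and a fixed $w\ne0$,
$$\Pr(\langle\phi,w\rangle^2\le\eta\|w\|^2/k)=O(\sqrt\eta).$$
Apply Markov's inequality to the squared mass of $u_r$ on the blocks where this occurs. Outside an event of arbitrarily small constant probability, $\|\Phi_ru_r\|^2\ge cn_r'/n_r$ for all $r$.

The rows of each $\Phi_r$ are orthonormal, and there are $O(L)$ batches. A normalized batch sum is therefore $Y=\sqrt\Theta\,pq^\top+Z$, with unit vectors $p,q$ and standard Gaussian $Z$. For large $C$,
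$$\Theta\ge c\lambda^2Ta_0b_0/(NL)\ge L^3\sqrt{a_0b_0}.$$

**Iteration.** Let $s=\langle x,p\rangle^2$. Initially $s\ge c/a_0$ with the required probability, and so $\Theta s\ge L^2$. Whenever $\Theta s\ge L^2$, Gaussian tail bounds show that $y=Y^\top x$ satisfies
$$\langle y,q\rangle^2/\|y\|^2\ge c\min(1,\Theta s/b_0)$$
with probability $1-O(e^{-cL^2})$. The right side times $\Theta$ is again at least $L^2$, so the same estimate applies to $Y'y$. The new overlap is at least
$$c\min\{1,\ \Theta/a_0,\ \Theta^2s/(a_0b_0)\}\ge\min(c,2s).$$
After $h$ iterations, $s\ge c$.

**Recursion.** Step 5 produces an instance of shape $B$, with standard noise and squared amplitude at least $c\lambda^2a_0/a$. It suffices to show $(a/a_0)\tau_B(S)=O(\tau(PS))$, where $\tau_B$ refers to that shape.

- If $b=n_{\max}$, then $a_0\asymp a$ and $\tau_B\le2b$.
- Otherwise, $B$ has at least two modes, each of length at least $b/a$, and $S\ge b/a$. Hence $\tau_B(S)\le2a$. If $S\ge a$, use $a\le\sqrt N\le\tau$. If $S<a$, then $P=1$ and $a^2/S\le N/S\le\tau$.

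Step 6 has amplitude at least $\lambda/2$, and $\tau_A\le2a\le2\tau$. This completes the induction. The last batch gives the correct sign with probability $1-o(1)$.

**Resources.** The first sweep of each iteration continues the current pass. Thus $1+h(P'-1)\le P$ passes suffice.

The state has $O(S)$ numbers. Use only the required number of samples, and round stored numbers to multiples of $e^{-C'L}$ for a large constant $C'$. Renormalize stored vectors and rows when using them, so that the contracted noise stays standard. Rounding changes each accumulated vector by $o(1)$, which the estimates absorb. All numbers are at most $e^{O(L)}$ with probability $1-o(1)$, so $O(SL)$ bits suffice. ∎

## Appendix B: Proof of Theorem 4.1

Exponents in $L^{O(1)}$ depend on $d$ but not on $C$. Matrix norms are operator norms unless marked otherwise. We use two published results.

**Hypercontractivity** (O'Donnell 2014). Let $p\ge2$. On the sign cube, $\|q\|_p^2\le\sum_\alpha(p-1)^{|\alpha|}\hat q(\alpha)^2$. A Gaussian polynomial of degree $k$ satisfies $\|\xi\|_p\le(p-1)^{k/2}\|\xi\|_2$.

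**Matrix Freedman inequality** (Tropp 2011). Let $M_i$ be a symmetric $n\times n$ martingale starting at zero. If its increments have norm at most $\eta$ and its predictable quadratic variation has norm at most $v$, then
$$\Pr(\sup_i\|M_i\|\ge x)\le2n\exp\big(-x^2/(2v+2\eta x/3)\big).$$

*Proof of the theorem.* Fix the random seed of the algorithm. Let $\mathbb E_0$ refer to the null law, under which $G_t=Z_t$ and the signs are independent of the data.

**The term $n_{\max}$.** By Hoeffding's inequality in the longest mode, the null probability of success is at most $e^{-n_{\max}/8}$. The relative entropy of the true law from the null law is $\lambda^2T/2$. Data processing bounds the true success probability by $(4\lambda^2T+8\log2)/n_{\max}$. This is $o(1)$ whenever $\tau(PS)\le2n_{\max}$.

Otherwise, set $R=PS$ and $K=\sqrt{\min(R,a)\min(R,b)}$. After adding ignored samples, we may assume
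$$\varepsilon:=\lambda^2TK/N\in[L^{-C},2L^{-C}].$$

**Parameters.** Lemma B.1 divides the modes into *passive* ones, of volume $m$, and a nonempty set of *active* ones, of volume $N'=N/m$. Possibly after increasing $R$ without changing $K$, it gives $\gamma\in[0,\frac12]$ and $J=R/K\in[1,N^{1/6}]$ such that
$$\min(R,mN_E)\,(N'/N_E^2)^\gamma\le K\quad\text{for every set }E\text{ of active modes},\tag{1}$$
$$n_r^\gamma\ge J\ \text{ for active }r,\qquad m\le R,\qquad RJ^2\le N.\tag{2}$$

Write $z$ for the passive signs and $\sigma$ for the active signs. Let $\mathcal F_i$ be generated by $z$ and the first $i$ states, for $i\le PT$.

**The weighted space.** Characters $\chi_\alpha(\sigma)$ are indexed by tuples of sets $\alpha_r\subseteq[n_r]$. The *level* of $\alpha$ is $(|\alpha_r|)_r$, and its degree $|\alpha|$ is the sum of these entries.

Let $\mathcal H$ be spanned by the characters whose level entries all have the same parity. This is an algebra. For fixed $z$ it contains every function of $\theta$, because negating two factors preserves $\theta$. Put
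$$v(\alpha)=\prod_rn_r^{|\alpha_r|},\qquad \omega(y)=\min\{1,(N'/y)^\gamma/J\},\qquad W\chi_\alpha=10^{-|\alpha|}\omega(v(\alpha))\chi_\alpha .$$
We also apply $v$ to levels. Note that $W1=1$, and that $W$ is at least $10^{-d}/J$ on level $(1,\dots,1)$.

Let $\Pi_D$ project onto degrees at most $D=\lceil20L\rceil$, and set $\Gamma=W^{1/2}\Pi_D$. Its rank is $n_*=e^{O(L^2)}$.

**Truncation.** Let $\Lambda_i(\sigma)$ be the likelihood ratio of the first $i$ states against the null law. Write $\Lambda_i=\Lambda_{i-1}(1+g_i)$, so that $\mathbb E_0[g_i\mid\mathcal F_{i-1}]=0$. Define
$$F_i=\Lambda_i\,\mathbf 1\{\max_{l\le i}\Lambda_l\le e^{2J}\},\qquad X_i=\Gamma F_i\Gamma,\qquad \Delta_i=\Gamma F_{i-1}g_i\Gamma,$$
where functions act by multiplication. Then
$$X_i=X_0+\sum_{l\le i}\Delta_l-O_i,\tag{3}$$
where $X_0\preceq I$, and the removed part $O_i$ increases from zero in the semidefinite order.

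Lemmas B.5 and B.6 treat cases (a) and (b). In case (a), we first make the change of law described in Lemma B.5. Each lemma defines a predictable initial segment of *regular* steps with two properties:

- **(R1)** On an event $\mathcal G$ of null probability $1-o(1)$, all steps are regular and $\sup_i\|\sum_{l\le i}\Delta_l\|=o(1)$.
- **(R2)** $\mathbb E_0\sum_{i\text{ regular}}\mathbb E_\sigma[F_{i-1}g_i^2]=o(J)$.

**Little mass is removed.** Let $\varphi(y)=y\log y-y+1\ge0$. For a centered $g\ge-1$,
$$\mathbb E\varphi(y(1+g))-\varphi(y)\le y\,\mathbb Eg^2.$$
Also $\varphi(y)\ge(2J-1)y$ for $y>e^{2J}$. For each $\sigma$, stop $\Lambda_i$ at its first exceedance of $e^{2J}$ or at the last regular step. By (R2), the expected mass removed during regular steps is at most $o(J)/(2J-1)=o(1)$.

The entry of (3) at the constant character, together with (R1), now gives
$$\mathbb E_0[\mathbf 1_{\mathcal G}\mathbb E_\sigma F_{PT}]=1-o(1).$$

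**The output.** On $\mathcal G$ we have $\|X_{PT}\|\le2$, so Lemma B.2 gives $F_{PT}\preceq3W^{-1}$. The function $\langle U,\theta\rangle$ has level $(1,\dots,1)$. Under the null law, $U$ is independent of all signs. Hence
$$\mathbb E_0\big[\mathbf 1_{\mathcal G}\mathbb E_\sigma F_{PT}\langle U,\theta\rangle^2\big]\le3\cdot10^dJ/N.$$
Since $\Lambda_{PT}\ge\mathbf 1_{\mathcal G}F_{PT}$ and $\Lambda_{PT}$ has total mass one, the success probability is at most $12\cdot10^dJ/N+o(1)=o(1)$. ∎

**Lemma B.1.** *Parameters satisfying (1) and (2) exist.*

*Proof.* If $R\le a$, make all modes active and take $\gamma=0$, $J=1$. If $R>a$, then $b>n_{\max}$, because otherwise $\tau(R)\le2n_{\max}$. In particular $d\ge3$.

If $R>b$, raise $R$ to $\sqrt{Nn_{\min}}$. Make all modes active and take $\gamma=\frac12$, $J=\sqrt{n_{\min}}$. The conditions follow from $n_{\min}^3\le N$.

Now let $a<R\le b$, so that $J=\sqrt{R/a}$. Start with all modes active, and let $a'$ be the active volume of $A$. While some active $r\in A$ has $a'n_r<b$, make it passive.

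This process preserves the property that no active set has volume in $(a',b)$. Indeed, suppose that a set $E$ avoiding $r$ has $a'/n_r<N_E<b$. Then $N_E\le a'$, so $E\cup\{r\}$ has volume in $(a',b)$, a contradiction.

At the end, every active mode has $n_r\ge b/a'$. For $r\in A$ this is the stopping rule. For $r\in B$, add $r$ to the active part of $A$ and use the preserved property.

Define $\gamma$ by $(b/a')^\gamma=J$. Then $\gamma\le\frac12$ and $n_r^\gamma\ge J$. We have $N'=a'b$ and $ma'=a$, so:

- If $N_E\le a'$, the left side of (1) is at most $ma'(b/a')^\gamma=aJ=K$.
- If $N_E\ge b$, it is at most $R/J=K$.

Finally $m\le a\le R$, and $b\le a^2$ gives $RJ^2\le b^2/a\le N$ and $J\le N^{1/6}$. ∎

**Lemma B.2.** *Let $F\in\mathcal H$ satisfy $0\le F\le e^{2J}$ and $\|\Gamma F\Gamma\|\le2$. Then $H=W^{1/2}FW^{1/2}$ satisfies $\|H-\Gamma F\Gamma\|\le e^{-4L}$. In particular $\|H\|\le3$.*

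*Proof.* The constant character gives $\mathbb EF\le2$, so $\|F\|_{1+1/(2J)}\le2e$. By Hölder's inequality and hypercontractivity,
$$\mathbb EFq^2\le2e\|q\|_{4J+2}^2\le2e\sum_\alpha(5J)^{|\alpha|}\hat q(\alpha)^2.$$
By (2), the eigenvalue of $W$ at $\alpha$ is at most $N(10J)^{-|\alpha|}$. Thus the block of $H$ on degrees above $D$ has norm at most $2eN2^{-D}\le e^{-10L}$. Since $H\succeq0$, its off-diagonal block has norm at most $\sqrt2e^{-5L}$. ∎

For levels $c\le j$, let $\rho_{j,c}$ be the supremum of $\omega(v(l+2c-j))/\omega(v(l))$ over levels $l\ge j-c$ of $\mathcal H$.

**Lemma B.3.** *Let $f\in\mathcal H$ be a random function of level $j$, whose coefficient vector has second moment matrix $\Sigma$. For fixed $q\in\mathcal H$ and $D'\ge\max(1,|j|)$,*
$$\mathbb E\|\Pi_{D'}W^{1/2}(fq)\|^2\le(160D')^{|j|}\max_{c\le j}\big[\min(\operatorname{tr}\Sigma,\|\Sigma\|v(c))\rho_{j,c}\big]\,\|W^{1/2}q\|^2.$$
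*For $j=(1,\dots,1)$, the maximum is at most $\sqrt N\operatorname{tr}\Sigma$. It is also at most $sK$ if $\operatorname{tr}\Sigma\le sR$ and $\|\Sigma\|\le sm$.*

*Proof.* The coefficient of $fq$ at $\alpha'$ is $\sum_\beta\hat f(\beta)\hat q(\alpha'\triangle\beta)$. Write
$$\beta_1=\beta\cap\alpha',\qquad \beta_2=\beta\setminus\alpha',\qquad \alpha_0=\alpha'\setminus\beta_1.$$
Fix the level $c$ of $\beta_1$. Cauchy–Schwarz over $\beta_1\subseteq\alpha'$ costs at most $D'^{|c|}$. For given $\alpha_0$ and $\beta_1$,
$$\mathbb E\Big(\sum_{\beta_2}\hat f(\beta_1\cup\beta_2)\hat q(\alpha_0\cup\beta_2)\Big)^2\le\min(\|\Sigma\|,t_{\beta_1})\sum_{\beta_2}\hat q(\alpha_0\cup\beta_2)^2,$$
where $t_{\beta_1}=\sum_{\beta\supseteq\beta_1}\Sigma_{\beta\beta}$. Extend the last sum to all $\beta_2$ of level $j-c$ disjoint from $\alpha_0$. It then does not depend on $\beta_1$.

The remaining factors are as follows.

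- The minima sum over $\beta_1$ to at most $2^{|j|}\min(\operatorname{tr}\Sigma,\|\Sigma\|v(c))$.
- Each input index $\alpha_0\cup\beta_2$ occurs at most $(2D')^{|j-c|}$ times.
- The ratio of output weight to input weight is at most $10^{|j|}\rho_{j,c}$.
- Combining the at most $2^{|j|}$ values of $c$ costs $4^{|j|}$.

Multiplying these proves the inequality.

For $j=(1,\dots,1)$, the level $c$ is the indicator of a set $E$, and multiplication changes parity. Odd levels have $v\ge N'$, so their $\omega$ equals $(N'/v)^\gamma/J\le1/J$.

If the input has $\omega=(N'/v)^\gamma/J$, the ratio of $\omega$-values is at most $(N'/N_E^2)^\gamma$. Otherwise the input is even with $\omega=1$, and the ratio is at most $1/J$. Thus
$$\rho_{j,c}\le\max\{1/J,(N'/N_E^2)^\gamma\}\le\sqrt N.$$
The last assertion follows from (1) and $R/J=K$. ∎

**Lemma B.4.** *Suppose that $\|\langle e,\xi\rangle\|_p\le\sqrt\nu\,(p-1)^{k/2}$ for all unit vectors $e$ and all $p\ge2$. If $M$ takes at most $2^R$ values, with $R\ge1$, then $\mathbb E\|\mathbb E[\xi\mid M]\|^2\le4\nu R^k$.*

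*Proof.* Take $p=R+1$. On a cell of probability $\pi$, Hölder's inequality bounds the squared norm of the conditional mean by $\nu R^k\pi^{-2/p}$. By concavity, $\sum\pi^{1-2/p}\le2^{2R/p}\le4$. ∎

**Lemma B.5.** *If $\lambda\le1/N$, then (R1) and (R2) hold after a change of the data law by $o(1)$ in total variation.*

*Proof.* **Linearization.** Put $\bar Z=Z\mathbf 1\{\|Z\|\le2\sqrt N\}$. Give each gradient the density $1+\lambda\langle\theta,\bar Z\rangle\ge\frac12$ with respect to the standard Gaussian law. The $\chi^2$-divergence of $\mathcal N(\lambda\theta,I)$ from this law is $O(\lambda^4+\lambda^2e^{-cN})$. Since $\lambda^2T\le N$, the product laws differ by $o(1)$.

A sequence of states imposes a separate condition on each sample. Under the null law, the samples are therefore conditionally independent, and each step changes the conditional law of only the sample being read. With $\mu_{t,i}=\mathbb E_0[\bar Z_t\mid\mathcal F_i]$,
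$$\Lambda_i=\prod_t(1+\lambda\langle\theta,\mu_{t,i}\rangle).$$
If step $i$ reads sample $t$, put $\delta_i=\mu_{t,i}-\mu_{t,i-1}$ and $f_i=\lambda\langle\theta,\delta_i\rangle$. Then
$$F_{i-1}g_i=\tilde F_if_i,\qquad \tilde F_i=\frac{F_{i-1}}{1+\lambda\langle\theta,\mu_{t,i-1}\rangle},\qquad |g_i|\le5\lambda\sqrt N\le L^{-3}.$$

**Budgets.** Let $\Sigma_i$ be the conditional covariance of the coefficients of $f_i$, and set $s=L\lambda^2T/N$. We claim that, with null probability $1-o(1)$,
$$\operatorname{tr}\sum_i\Sigma_i\le sR,\qquad \Big\|\sum_i\Sigma_i\Big\|\le sm.\tag{4}$$

Once all other samples are fixed, the state sequence takes at most $2^R$ values as a function of $Z_t$. Conditional independence and Lemma B.4 give $\mathbb E_0\|\mu_{t,PT}\|^2\le4R$. Averaging over $z$, the expected trace in (4) is at most $4\lambda^2TR/N$. Markov's inequality gives the first bound.

For the second, consider
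$$\mathcal N_i=\sum_t\operatorname{Cov}(\bar Z_t\mid\mathcal F_i)+\sum_{l\le i}\operatorname{Cov}(\delta_l\mid\mathcal F_{l-1}).$$
By the law of total covariance, this is a martingale with $\mathcal N_0\preceq TI$. Its increment is the increment of $\mathbb E_0[\bar Z_t\bar Z_t^\top\mid\mathcal F_i]$, minus the centered increment of $\mu_{t,i}\mu_{t,i}^\top$. Before centering, the latter has Frobenius norm at most $4\sqrt N\|\delta_i\|$.

Each sample thus contributes $O(N^2)$ to the sum of expected squared Frobenius norms of the increments. It follows that
$$\Pr(\|\mathcal N_{PT}\|>2T)=O(N^2/T)=o(1),$$
because $T\ge\sqrt N/(\lambda^2L^C)$. Contracting with the passive signs gives $\|\sum_i\Sigma_i\|\le2\lambda^2Tm/N$, which proves (4).

**Stopping.** Put $V_i=\mathbb E_0[\Delta_i^2\mid\mathcal F_{i-1}]$. Call step $i$ *admissible* if all earlier steps are regular, $\|X_{i-1}\|\le2$, and (4) holds for the sums through $i$. Call it *regular* if in addition $\|\sum_{l\le i}V_l\|\le L^{-3}$.

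Let $M$ be the martingale of regular increments $\Delta_i$. These have norm at most $2L^{-3}$. Since $\log n_*=O(L^2)$, Freedman's inequality gives
$$\Pr(\sup_i\|M_i\|>L^{-1/4})=o(1),\qquad \mathbb E_0\|M_{PT}\|^2\le2.\tag{5}$$
The same bounds hold if the increments are multiplied by fixed signs.

Let $V$ be the sum of $V_i$ over admissible steps. By (3), (4) and (5), property (R1) follows once we prove $\mathbb E_0\|V\|\le L^{O(1)}\varepsilon$.

**Variation.** Define
$$\mathcal A_i=W^{-1/2}\,\mathbb E_0[f_i\Gamma^2f_i\mid\mathcal F_{i-1}]\,W^{-1/2}\succeq0.$$
This operator is linear in $\Sigma_i$. Put $\kappa=(160D)^dL\varepsilon$. Summing over admissible steps, Lemma B.3 gives
$$\sum\mathcal A_i\preceq\kappa I,\qquad \sum\|\mathcal A_i\|\le\kappa\sqrt N J.$$

We have $V_i=B_i^\top\mathcal A_iB_i$ with $B_i=W^{1/2}\tilde F_i\Gamma$. Since $|\tilde F_i-F_{i-1}|\le3\lambda\sqrt NF_{i-1}$, Lemma B.2 gives $\|B_i-X_{i-1}\|\le10\lambda\sqrt N$. Also $\lambda^2N^{3/2}J\le N^{-1/3}$. Therefore
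$$\|V\|\le2\Big\|\sum X_{i-1}\mathcal A_iX_{i-1}\Big\|+\kappa .$$

Stop $X$ and $O$ at the last regular step. Write $X[\mathcal I]$ for the increment of $X$ over an interval $\mathcal I$, and likewise for $M$ and $O$.

Since $PT\le e^{2L}$, each initial segment of steps is a union of $O(L)$ dyadic intervals. Expand $X_{i-1}$ accordingly, apply Cauchy–Schwarz, and use $\sum\mathcal A_i\preceq\kappa I$ for each interval. This gives
$$\Big\|\sum X_{i-1}\mathcal A_iX_{i-1}\Big\|\le O(L)\kappa\Big(1+\sum_{\text{scales}}\Big\|\sum_{\mathcal I\text{ at that scale}}X[\mathcal I]^2\Big\|\Big).$$

Fix a scale, and use $X[\mathcal I]^2\preceq2M[\mathcal I]^2+2O[\mathcal I]^2$.

- The sum $\sum M[\mathcal I]^2$ is the average of $(\sum\pm M[\mathcal I])^2$ over independent signs. By (5), its expected norm is at most $2$.
- By monotonicity, $\|\sum O[\mathcal I]^2\|\le\|O_{PT}\|^2$. Since $X\succeq0$, equation (3) bounds this by $(1+\|M_{PT}\|)^2$.

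Hence $\mathbb E_0\|V\|=O(L^2\kappa)$, which proves (R1).

**Information.** Since $\Gamma1=1$,
$$\mathbb E_\sigma F_{i-1}g_i^2\le2\,\mathbb E_\sigma\tilde F_if_i^2=2\langle\Delta_i1,W^{-1/2}f_i\rangle.$$
By Cauchy–Schwarz, the expected sum over regular steps is at most $2(L^{-3}\cdot10^dJsR)^{1/2}$. As $sR=L\varepsilon J$, this is $o(J)$, which proves (R2). ∎

**Lemma B.6.** *If $P=1$ and $\lambda\le(\log N)^{-C}$, then (R1) and (R2) hold.*

*Proof.* Put $k_0=\lceil L^3\rceil$, $D'=dk_0$ and $\vartheta=\lambda^2(160dk_0^2)^d$. For large $C$, we have $\vartheta\le1$.

**Expansion.** Condition on the earlier states, and let $M$ be the next state. In terms of Hermite polynomials,
$$g=\sum_{k\ge1}\mathbb E_0[\xi_k\mid M],\qquad \xi_k=\lambda^k\mathrm{He}_k(\langle\theta,Z\rangle)/k!.$$
Let $g'$ be the sum over $k\le k_0$.

Expand $\xi_k$ in characters of all the signs. Since $\mathbb E\xi_k(\theta)\xi_k(\theta')=\lambda^{2k}\langle\theta,\theta'\rangle^k/k!$, the coefficients are uncorrelated. The variance at $\beta$ is $\lambda^{2k}/k!$ times a product over modes. The factor for mode $r$ is the probability that $\beta_r$ is the set of values drawn an odd number of times in $k$ uniform draws from $[n_r]$.

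Only levels with $j_r\le k$ and $j_r\equiv k\pmod2$ occur. Placing the elements of $\beta_r$ and pairing the other draws bounds the probability by $k!\,n_r^{-(k+j_r)/2}$. The variance is thus at most
$$\nu=c_kN^{-k/2}(m_jv_j)^{-1/2},\qquad c_k=\lambda^{2k}k^{dk},$$
where $m_j\le m^k$ and $v_j$ are the passive and active parts of $\prod_r n_r^{j_r}$.

Let $f$ be the component of $g'$ indexed by $(k,j)$, viewed as a function of $\sigma$. There are $n_0=L^{O(1)}$ components. Jensen's inequality, hypercontractivity and Lemma B.4 show that its coefficient covariance satisfies
$$\|\Sigma\|\le\nu m_j,\qquad \mathbb E_z\operatorname{tr}\Sigma\le4\nu R^k.$$
Put $\zeta=1+\sum_{(k,j)}\operatorname{tr}\Sigma/(\nu R^k)$, so that $\mathbb E_z\zeta\le5n_0$.

Let $\pi=N^{-k/2}(m_j/v_j)^{1/2}$ and $Y=R^k/m_j\ge1$. Lemma B.3 and $\operatorname{tr}\Sigma\le v_j\|\Sigma\|$ give
$$\mathbb E\|\Pi_{D'}W^{1/2}(fq)\|^2\le\zeta\vartheta\kappa\|W^{1/2}q\|^2,\qquad \mathbb E\|W^{-1/2}f\|^2\le\zeta\vartheta\kappa',\tag{6}$$
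where, with $c$ ranging over active levels,
$$\kappa=\pi\max_c\min(Y,v(c))\rho_{j,c},\qquad \kappa'=\pi\min(Y,v_j)/\omega(v_j).$$

**Bounds on the components.** We claim that
$$\kappa\le K/N,\qquad \kappa\kappa'\le(R/N)^2.\tag{7}$$
For $k=1$ we have $\pi=m/N$. Lemma B.3 gives the first bound, and $\kappa'\le RJ/N$ gives the second.

For $k\ge2$, let $\psi(y)=\sqrt y\,\omega(y)$ on $[1,\infty)$. Both $\psi(y)$ and $y/\psi(y)$ are nondecreasing. Put $y=v(c)^2/v_j\le v(c)$.

The definition of $\omega$ gives $\rho_{j,c}\le y^{-\gamma}$ if $y\le1$, and $\rho_{j,c}\le\omega(y)$ if $y\ge1$. Therefore
$$\kappa\le N^{-k/2}\sqrt{m_j}\,\max_c\ \min(1,Y/v(c))\,\psi(\max(1,y)).\tag{8}$$
The two monotonicity properties now yield
$$\kappa\le(R/N)^{k/2}\omega(Y),\qquad \kappa'\le(R/N)^{k/2}/\omega(Y).$$
This proves the product bound. For $k\ge3$, it also gives $\kappa\le K/N$, because $RJ^2\le N$.

For $k=2$, let $E=\{r:c_r=2\}$. Then $y\le N_E^2\le v(c)$ and
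$$\sqrt{m_j}\min(1,Y/N_E^2)\le\min(m,R/N_E).$$
The corresponding term in (8) is at most $\min(mN_E,R)\,\omega(N_E^2)/N$. By (1), this is at most $K/N$, which proves (7).

**Variation and information.** Call steps regular while $\|X_{i-1}\|\le2$ and $\sum_{l\le i}\zeta_l\le Ln_0T$. The second condition fails with probability at most $5/L$.

Put $\Delta_i'=\Gamma F_{i-1}g_i'\Gamma$. Apply (6) with $q=F_{i-1}\Gamma e$ for unit vectors $e$. Lemma B.2 and (7) give
$$\|\mathbb E_0[\Delta_i'^2\mid\mathcal F_{i-1}]\|\le9n_0^2\zeta_i\vartheta K/N.$$
The sum over regular steps is at most $L^{O(1)}\varepsilon\le L^{-3}$.

Next, $\mathbb E_\sigma Ff^2=\langle\Pi_{D'}W^{1/2}(fF),W^{-1/2}f\rangle$. By (6) and (7), its conditional expectation is at most $3\zeta\vartheta R/N$. Thus $g'$ contributes at most $L^{O(1)}\varepsilon J$ to (R2). The remainder has $\mathbb E_0(g-g')^2\le2\lambda^{2k_0+2}$ at every $\theta$, so (R2) holds.

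**Large increments.** Let $\eta=L^{-3}$. At every $\theta$, hypercontractivity gives $\|g'\|_{k_0}\le2\lambda\sqrt{k_0}$. Since $\vartheta\le1$,
$$\mathbb E_0\big[|g'|\mathbf 1\{|g'|>\eta\}+|g-g'|\big]\le2\lambda^2e^{-k_0}.$$
Any function $G$ satisfies $\|\Gamma G\Gamma\|\le n_*\|G\|_1$. On regular steps, therefore,
$$\|\Delta_i'\|\le2\eta+e_i,\qquad e_i=n_*\mathbb E_\sigma F_{i-1}|g_i'|\mathbf 1\{|g_i'|>\eta\}.$$
In particular, $\|\Delta_i'\|\le2e_i$ whenever $\|\Delta_i'\|>4\eta$.

Replace $\Delta_i$ by $\Delta_i'\mathbf 1\{\|\Delta_i'\|\le4\eta\}$ minus its conditional mean. The expected sum of the norms of these changes is $O(n_*\lambda^2Te^{-k_0})=o(1)$. The new increments have norm at most $8\eta$ and total predictable variation at most $L^{-3}$.

By Freedman's inequality, all regular partial sums are $o(1)$ with probability $1-o(1)$. By (3), the condition on $X_i$ then never fails. This proves (R1). ∎
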